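# Optimal sample size for Lipschitz decision fusion with conditionally independent detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuser for $N$ detectors with outputs in $[0,1]$ and unknown distributions is to be learned from examples. With confidence $1-\delta$, it should come within $\epsilon$ of the best $k$-Lipschitz rule rounded off with margin $t$, where values inside the margin count as errors and $\kappa=k/t\ge2$. Rao and Iyengar stated that about $\kappa^2N^3/(\delta\epsilon^2)$ examples suffice for all distributions. We show that no polynomial size suffices in that generality. We then consider detectors that are independent given an $m$-valued state, which determines the hypothesis and is recorded in the sample. For these, a nearest-neighbor rule on a recombined sample needs only

$$O\!\left(m\kappa\Big(\frac{N}{\epsilon^2}+\frac{N^{5/4}}{\epsilon^{3/2}}\Big)+\frac{\ln(1/\delta)}{\epsilon^2}\right)$$

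examples. This is optimal up to an absolute constant for small $\epsilon,\delta$ and $2\le m\le2^{\lfloor N/2\rfloor+1}$. When the state is the hypothesis itself, a polynomial-time rule attains the same size. For arbitrary distributions, both guarantees hold with a factor $N$ on the last term and an additional error of twice the total variation distance to the product-of-marginals model.

Subject terms: distributed decision fusion; nearest-neighbor rule; Lipschitz functions; product distributions; least favorable distributions.

## 1 Introduction

When detectors are independent under each hypothesis and their distributions are known, the best fuser multiplies their likelihood ratios [1]. Rao and Iyengar [2] asked how many examples can replace knowledge of the distributions. Their main result, Theorem 2.3, compares a nearest-neighbor rule with all rounded-off Lipschitz rules. It states that

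$$\frac{k^2N^3}{\delta t^2\epsilon^2}+2 \tag{1}$$

examples give excess error at most $2\epsilon$ with confidence $1-\delta$, whatever the distributions.

That statement is too strong: we show in Sec. 3 that every method can be forced to use exponentially many examples. The correct distribution-free size follows from later work. The dimension of the Lipschitz class is a packing number $M$ of the cube [3, 4], which is at least $2^N$ in our setting. Zou's upper bound [5] and the lower bound of Alon et al. [6] then give the order $(M+\ln(1/\delta))/\epsilon^2$.

For independent detectors, the best bound we know of comes from Guo et al. [7], who learn a product of $N$ distributions on $q$ symbols from $O(Nq\epsilon^{-2}\ln(1/\delta))$ examples. Quantizing finely enough to preserve the margin gives

$$O\big((k/t)\,N^{3/2}\,\epsilon^{-2}\ln(1/\delta)\big). \tag{2}$$

In this paper we improve on Eq. (2) and find the optimal order.

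Consider detectors with outputs $y=(y^{(1)},\dots,y^{(N)})\in[0,1]^N$ and a hypothesis $h\in\{0,1\}$. The examples of Ref. 2 also record the data vector $x$ being sensed. Let the *state* $z\in\{1,\dots,m\}$ be any chosen function of $(x,h)$ that determines $h$. The choice $z=h$, with $m=2$, is always available, while a finer state can account for a common cause of correlation between detectors. We are given $l$ independent examples $(z,y)$ from an unknown law $P$. A fuser $g$ sees only $y$, and its error is $I(g)=P[g(y)\ne h]$.

Let $\mathscr F$ consist of the functions $f:[0,1]^N\to[0,1]$ that are $k$-Lipschitz in the Euclidean norm, and let $0<t<1/2$. Rounding off sends values at least $1/2+t$ to 1 and values at most $1/2-t$ to 0. The decision in between is arbitrary, and we count it as an error, as in Refs. 3, 5 and 6:

$$I_t(f)=P\big[(2h-1)(f(y)-\tfrac12)<t\big],\qquad I^*=\inf_{f\in\mathscr F}I_t(f).$$

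If the arbitrary decisions were instead chosen favorably, $f\equiv1/2$ would yield every rule, and no sample size would suffice even for one detector [8, Chap. 7]. We assume $\kappa=k/t\ge2$, which holds whenever $k\ge1$. For binary outputs, $I^*$ is then the Bayes error under either convention.

Let $\bar P$ be the law in which $z$ and each pair $(z,y^{(i)})$ are distributed as under $P$, but the outputs are independent given $z$. Put $\Delta=\mathrm{TV}(P,\bar P)$, the total variation distance. Conditional independence means $\Delta=0$. Set $\nu=1$ in that case and $\nu=N$ otherwise, and for $\epsilon,\delta\in(0,1)$ define

$$l_0=m\kappa\left(\frac N{\epsilon^2}+\frac{N^{5/4}}{\epsilon^{3/2}}\right)+\frac{\nu\ln(1/\delta)}{\epsilon^2}. \tag{3}$$

We prove the following.

1. For every $P$, a nearest-neighbor rule has error at most $I^*+\epsilon+2\Delta$ with confidence $1-\delta$ after $O(l_0)$ examples. Its construction may take time exponential in $N$.
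2. When $z=h$, a rule computable in polynomial time has the same guarantee.
3. For $\Delta=0$, every method needs order $l_0$ examples, provided $\epsilon\le1/32$, $\delta\le1/5$ and $2\le m\le2^{\lfloor N/2\rfloor+1}$.
4. For $z=h$ and $0<\Delta\le1/2$, a worst-case loss of order $\Delta$ is unavoidable without exponentially many examples.

For $z=h$, Eq. (3) has a smaller dependence than Eq. (1) on each of $N$, $\kappa$ and $\delta$. At fixed confidence it improves on Eq. (2) by a factor of order $\min\{N^{1/2},N^{1/4}\epsilon^{-1/2}\}$. The saving arises because only the coarse structure of each distribution has to be learned in total variation. Errors in the fine structure can be undone by moving a few outputs a short distance, which a Lipschitz rule tolerates.

Several ingredients are borrowed. Training on the product of empirical marginals is the method of Ref. 7, and Brustle et al. [9] transfer guarantees through approximate couplings. Editing a sample before taking nearest neighbors follows Gottlieb et al. [3]. Our coupling is in the spirit of Marton's transportation inequality [10] and of dyadic transport bounds such as those in Ref. 11. The polynomial-time rule uses least favorable pairs in the sense of Huber and Strassen [12]. Such pairs were applied to empirical confidence bands by Fauß and Zoubir [13], and a related pessimistic estimate appears in auction design [14].

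The fusers are constructed in Sec. 2. Examples giving the lower bounds follow in Sec. 3.

## 2 Fusion Rule Estimation

We first estimate the detector distributions and then derive two fusers from the estimates. The letters $C,c$ denote positive absolute constants that may change between occurrences. Put

$$\epsilon_l=\sqrt{\frac{m\kappa N+\nu\ln(1/\delta)}{l}}+\left(\frac{m\kappa N^{5/4}}{l}\right)^{2/3}.$$

A bound $C\epsilon_l$ is at most $\epsilon$ once $l$ is a sufficiently large constant multiple of $l_0$.

Write $H^2(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$, and let KL denote relative entropy. We use the standard facts that $H$ is a metric, $H^2$ is subadditive over products, $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [15, Sec. 2.4].

### 2.1 *Empirical Estimation of the Detector Distributions*

Let $J=\lceil\log_2(2\kappa\sqrt N)\rceil$. The dyadic intervals of level $j$ partition $[0,1]$ into $2^j$ equal parts. Let $V$ be the set of midpoints at level $J$. Rounding each coordinate to $V$ gives a vector $[y]$ with

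$$\|y-[y]\|\le\frac1{4\kappa}. \tag{4}$$

Let $[\bar P]$ be the law of $(z,[y])$ under $\bar P$.

Suppose state $z$ occurs $n=n_z\ge1$ times in the sample. Let $q=q_z$ be the least power of two such that

$$q\ge\max\big\{60\kappa,\ 3300(\kappa^4N^2/n)^{1/3}\big\}, \tag{5}$$

and put $j_0=\min\{J,\log_2q\}$. Summing over the observed states, concavity gives

$$\sum_z\frac{n_z}{l}\sqrt{\frac{Nq_z}{n_z}}\le\frac Cl\sum_z\Big(\sqrt{\kappa Nn_z}+(\kappa N^{5/4})^{2/3}n_z^{1/3}\Big)\le C\epsilon_l. \tag{6}$$

For detector $i$, let $n_T$ count those of the $n$ readings that fall in the interval $T$. Put $\omega_d=10(1.1^d-1)$. The *confidence set* $\mathcal B_{z,i}$ consists of the distributions $p$ on $V$ that satisfy

$$\big\lfloor(\sqrt{n_T}-\omega_d)_+^2\big\rfloor\le np(T)\le\big\lceil(\sqrt{n_T}+\omega_d)^2\big\rceil \tag{7}$$

for every $T$ of level $j_0+d$, $0\le d\le J-j_0$. This polytope contains the empirical distribution. All its members agree at level $j_0$, and at level $j_0+d$ they satisfy

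$$\big|\sqrt{np(T)}-\sqrt{n_T}\big|\le\omega_d+1\le10\cdot1.1^d. \tag{8}$$

Call a law *plausible* if it draws $z$ with probability $n_z/l$ and then draws the outputs independently, the $i$th from a member of $\mathcal B_{z,i}$. Our goal is to couple every plausible law closely with $\bar P$. We begin with a general coupling lemma.

**Lemma 2.1** Let $G=\prod_iG_i$ and $G'=\prod_iG_i'$ be laws on $V^N$. Suppose $V$ is partitioned into cells, each having the same mass under $G_i$ and $G_i'$ for every $i$. Let $v\ge\sum_iH^2(G_i,G_i')$, and let $s\ge\sqrt{Nv}$ be a positive integer. Then $G$ and $G'$ have a coupling in which, except with probability $2v(1+\ln s)/s$, at most $2s$ coordinates differ and every coordinate stays in its cell.

*Proof.* Put $M_i=(G_i+G_i')/2$ and $D_i=(G_i'-G_i)/2$, ignoring symbols where $M_i$ vanishes. Since $D_i^2/M_i\le(\sqrt{G_i}-\sqrt{G_i'})^2$ pointwise, we have

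$$\sum_i\sum_a\frac{D_i(a)^2}{M_i(a)}\le v,\qquad \sum_i\|D_i\|_1\le\sqrt{Nv}\le s,$$

the second bound by Cauchy–Schwarz. Define $M_i^r=M_i+rD_i/s$ and $M^r=\prod_iM_i^r$, so that $M^s=G'$.

Fix $0\le r<s$ and let $\phi_i=D_i/(sM_i^r)$, viewed as a function of coordinate $i$. Then $M^{r+1}=M^r\prod_i(1+\phi_i)$. Under $M^r$ the $\phi_i$ are independent and centered. Because $M_i^r\ge(1-r/s)M_i$,

$$v_r:=\sum_iE\phi_i^2\le\frac{v}{s(s-r)}.$$

Let $\Gamma=\sum_i\phi_i^-$ be the sum of their negative parts. It has mean at most $1/2$ and variance at most $v_r$. The inequality $(u-\frac12)_+\le u^2/2$, applied to $u=\Gamma-E\Gamma$, gives $E(\Gamma-1)_+\le v_r/2$.

Draw a vector from $M^r$ and select at most one coordinate, choosing $i$ with probability $\phi_i^-/\max\{1,\Gamma\}$. Redraw that coordinate within its cell, with probabilities proportional to $D_i^+$. Since $D_i$ sums to zero on each cell, the same operation without the denominator would produce the signed measure $M^r(1+\sum_i\phi_i)$. The denominator holds back a total mass $E(\Gamma-1)_+$. The actual law is therefore within $v_r$ of that signed measure in $\ell_1$.

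If $v_r\le1$, orthogonality gives

$$E\Big(\prod_i(1+\phi_i)-1-\sum_i\phi_i\Big)^2\le e^{v_r}-1-v_r\le v_r^2.$$

Thus the law after the move is within $2v_r$ of $M^{r+1}$ in $\ell_1$, and within $v_r$ in total variation. The latter bound is trivial if $v_r>1$. So $M^r$ and $M^{r+1}$ can be coupled by at most one move within a cell, except with probability $v_r$.

Composing these couplings joins $M^0$ to $G'$ with at most $s$ moves and failure probability at most $\sum_rv_r\le v(1+\ln s)/s$. Replacing $D_i$ by $-D_i$ joins $M^0$ to $G$ in the same way. □

**Lemma 2.2** Fix an observed state $z$, and let $R_i,Q_i\in\mathcal B_{z,i}$ for all $i$. Then $\prod_iR_i$ and $\prod_iQ_i$ have a coupling in which the vectors are less than $1/(4\kappa)$ apart, except with probability $C\sqrt{Nq/n}$.

*Proof.* If $j_0=J$ the laws coincide, so assume $2^{j_0}=q$. For $0\le d\le J-j_0$, define

$$G_i^d=\sum_{T\text{ of level }j_0+d}Q_i(T)\,R_i(\cdot\mid T),$$

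taking the conditional law to be uniform if $R_i(T)=0$. Then $G_i^0=R_i$ and $G_i^{J-j_0}=Q_i$. By Eq. (8),

$$H^2(G_i^d,R_i)=\sum_T\big(\sqrt{Q_i(T)}-\sqrt{R_i(T)}\big)^2\le400\cdot2.42^d\,q/n.$$

The triangle inequality gives $H^2(G_i^d,G_i^{d+1})\le52^2\cdot2.42^d\,q/n$. These two laws agree on the intervals of level $j_0+d$. Apply Lemma 2.1 with those intervals as cells and with

$$v=52^2\cdot2.42^d\,Nq/n,\qquad s=s_d=3^d\big\lceil52N\sqrt{q/n}\big\rceil,$$

and compose the resulting couplings.

By Eq. (5), both $1$ and $52N\sqrt{q/n}$ are at most $q^2/(3600\kappa^2)$. Hence $\sqrt{2s_0}\le q/(30\kappa)$. When no coupling fails, the total displacement is at most

$$\sum_{d\ge0}\frac{\sqrt{2s_d}}{q2^d}\le\frac1{30\kappa(1-\sqrt3/2)}<\frac1{4\kappa}.$$

Since $(1+\ln s)/s$ decreases for $s\ge1$, the failure probability is at most

$$C\frac{Nq}{n}\sum_{d\ge0}(2.42/3)^d(1+d\ln3)\le C\frac{Nq}n.$$

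A probability is at most its square root, which proves the lemma. □

The true marginals need not lie in the confidence sets, and widening the sets to contain them all would cost a logarithmic factor. We instead alter the true marginals slightly.

**Lemma 2.3** With probability at least $1-\delta$, both of the following hold.

(a) Some plausible law $R$ satisfies $\mathrm{TV}(R,[\bar P])\le C\epsilon_l$.

(b) Every plausible law has a coupling with $\bar P$ in which, except with probability $C\epsilon_l$, the states agree and the output vectors are less than $1/(2\kappa)$ apart.

*Proof.* Condition on the states in the sample, and fix an observed state $z$ and a detector $i$. Let $P_{z,i}$ be the law of its rounded output.

For an interval $T$ of level less than $J$, let $\theta_T$ be the conditional probability of its left half, taken as $1/2$ if $T$ has no mass. Let $\hat\theta_T$ be the corresponding sample fraction, taken as $\theta_T$ if $n_T=0$. Put

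$$\xi_T=n_T\,\mathrm{KL}\big(\mathrm{Ber}(\hat\theta_T)\,\|\,\mathrm{Ber}(\theta_T)\big).$$

Set $\Lambda_T=0$ at levels less than $j_0$ and $\Lambda_T=1.21^d$ at level $j_0+d$. Call $T$ *exceptional* if $\xi_T>\Lambda_T$. Let $W_{z,i}$ be the sum of $\xi_T$ over exceptional intervals.

Reveal the splits of the counts one at a time, parents before children. Each split is binomial given the earlier ones, so Chernoff's bound gives $\Pr[\xi_T>u\mid\text{earlier splits}]\le2e^{-u}$. Integrating this tail bounds the conditional mean of $\exp(\frac12\xi_T\mathbf 1\{\xi_T>\Lambda_T\})$ by $1+4e^{-\Lambda_T/2}$. Therefore

$$Ee^{W_{z,i}/2}\le\exp\Big(4q+4q\sum_{d\ge0}2^de^{-1.21^d/2}\Big)=e^{C_1q} \tag{9}$$

for an absolute constant $C_1$.

Mark all intervals of level less than $j_0$, all exceptional intervals, and all their ancestors. Define $R_{z,i}$ by using the split $\hat\theta_T$ at marked intervals and $\theta_T$ elsewhere. It agrees with the empirical distribution on every marked interval and at level $j_0$.

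We check that $R_{z,i}\in\mathcal B_{z,i}$. Let $T'$ be a child of an interval $T$ of level $j_0+d$. Let $\vartheta$ be its share of $T$ under the chosen split, and $\hat\vartheta$ its share under $\hat\theta_T$. Then

$$\big|\sqrt{nR_{z,i}(T')}-\sqrt{n_{T'}}\big|\le\big|\sqrt{nR_{z,i}(T)}-\sqrt{n_T}\big|+\sqrt{n_T}\,\big|\sqrt\vartheta-\sqrt{\hat\vartheta}\big|.$$

The last term vanishes if $T$ is marked. Otherwise it is at most $\sqrt{\xi_T}\le1.1^d=\omega_{d+1}-\omega_d$. Induction on $d$ gives Eq. (7).

Next we bound the cost of the alteration. A marked, nonexceptional interval of level less than $j_0$ has $\xi_T=0$. Charge the $\xi_T$ of any other marked, nonexceptional interval to one of its exceptional descendants. An exceptional $T'$ of level $j_0+d$ receives at most $\sum_{d'<d}1.21^{d'}<5\xi_{T'}$. The chain rule now gives

$$\mathrm{KL}(R_{z,i}\|P_{z,i})=\frac1n\sum_{T\text{ marked}}\xi_T\le\frac{6W_{z,i}}n. \tag{10}$$

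Put $W_z=\sum_iW_{z,i}$. Equation (9) implies $Ee^{W_z/(2\nu)}\le e^{C_1Nq_z/\nu}$, by independence when $\Delta=0$ and by convexity when $\nu=N$. Hence $X_z=(W_z/2-C_1Nq_z)_+/\nu$ satisfies $\Pr[X_z>u]\le e^{-u}$, and so $Ee^{X_z/2}\le2$. The $X_z$ are independent given the states. With probability at least $1-\delta/2$,

$$\sum_zX_z\le2m\ln2+2\ln(2/\delta).$$

On this event, Eqs. (6) and (10) and Cauchy–Schwarz give

$$\sum_z\frac{n_z}l\,\mathrm{TV}\Big(\prod_iR_{z,i},\prod_iP_{z,i}\Big)\le\sum_z\frac{n_z}l\sqrt{\frac{3W_z}{n_z}}\le C\epsilon_l+\sqrt{\frac{6\nu\sum_zX_z}{l}}\le C\epsilon_l.$$

The total variation between the empirical and true state distributions has mean at most $\frac12\sqrt{m/l}$. By the bounded differences inequality, it exceeds this by more than $\sqrt{\ln(2/\delta)/(2l)}$ with probability at most $\delta/2$. This proves (a).

For (b), couple the given plausible law with $R$ state by state, using Lemma 2.2 and Eq. (6). Then couple $R$ with $[\bar P]$ by (a), and undo the rounding using Eq. (4). □

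### 2.2 *Nearest-Neighbor Rule*

Let $\hat P$ be the plausible law formed from the empirical marginals. We call it the *recombined sample*: it picks a state, and then takes each detector's rounded reading from an independently chosen example of that state.

Call a subset of $\{0,1\}\times V^N$ *separated* if its points with opposite labels are at least $1/\kappa$ apart. Choose a separated set $\mathcal S$ of largest $\hat P$-probability. Define $h_{NN}(y)$ to be the label of a point of $\mathcal S$ nearest to $y$. Our main result is the following.

**Theorem 2.1** Let $\kappa=k/t\ge2$, and let $P$ be any law with an $m$-valued state recorded in the sample. Given a sample of size at least $Cl_0$, with $l_0$ as in Eq. (3), we have

$$\Pr\big[I(h_{NN})-I^*>\epsilon+2\Delta\big]\le\delta.$$

In particular, if the detectors are independent given the state, the excess error is at most $\epsilon$ with confidence $1-\delta$.

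*Proof.* Work on the event of Lemma 2.3. Couple $(h,y)\sim\bar P$ with $(\hat h,\hat y)\sim\hat P$ so that $h=\hat h$ and $\|y-\hat y\|<1/(2\kappa)$, except with probability $e\le C\epsilon_l$.

For $f\in\mathscr F$, consider

$$\mathcal S_f=\big\{(h',y')\in\{0,1\}\times V^N:(2h'-1)(f(y')-\tfrac12)\ge t/2\big\}.$$

This set is separated, because $f$ differs by at least $t$ between its points with opposite labels. If the coupling succeeds and $f$ is correct at $(h,y)$ with margin $t$, then $(\hat h,\hat y)\in\mathcal S_f$. Hence

$$\hat P(\mathcal S)\ge\hat P(\mathcal S_f)\ge1-I_t(f)-\Delta-e.$$

If the coupling succeeds and $(\hat h,\hat y)\in\mathcal S$, every point of $\mathcal S$ with the opposite label is more than $1/(2\kappa)$ from $y$. Since $\hat y$ is closer, $h_{NN}(y)=h$. Thus

$$I(h_{NN})\le\Delta+e+1-\hat P(\mathcal S)\le I_t(f)+2\Delta+2e.$$

Take the infimum over $f$. □

### 2.3 *Least Favorable Decision Rule*

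The recombined sample can have exponentially many points. When $z=h$, we can avoid it and treat each detector separately. If only one hypothesis occurs in the sample, let $f_{\rm lf}$ always output that hypothesis. Otherwise proceed as follows.

For a distribution $p$ on $V$, write $\tilde p=(1-\eta)p+\eta2^{-J}$, where $\eta=1/(2Nl)$. For each detector choose $(Q_{0,i},Q_{1,i})$ maximizing

$$\sum_{a\in V}\frac{\tilde p_0(a)\tilde p_1(a)}{\tilde p_0(a)+\tilde p_1(a)}\qquad\text{over }(p_0,p_1)\in\mathcal B_{0,i}\times\mathcal B_{1,i}. \tag{11}$$

Put $L_i=\tilde Q_{1,i}/\tilde Q_{0,i}$, and let $f_{\rm lf}(y)=1$ exactly when

$$n_1\prod_{i=1}^NL_i\big([y]^{(i)}\big)>n_0.$$

**Theorem 2.2** Let $\kappa\ge2$ and $z=h$. For every $P$, given a sample of size at least $Cl_0$, we have

$$\Pr\big[I(f_{\rm lf})-I^*>\epsilon+2\Delta\big]\le\delta.$$

The rule can be constructed in time polynomial in $l$, $N$ and $\kappa$.

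*Proof.* We first show that for all $\lambda$, all $p_0\in\mathcal B_{0,i}$ and all $p_1\in\mathcal B_{1,i}$,

$$p_0(L_i>\lambda)\le Q_{0,i}(L_i>\lambda),\qquad p_1(L_i\le\lambda)\le Q_{1,i}(L_i\le\lambda). \tag{12}$$

Suppose the first inequality fails, and put $U=\{L_i>\lambda\}$. Regard $p_0-Q_{0,i}$ as a flow on the dyadic tree, in which the edge above $T$ carries the signed amount $p_0(T)-Q_{0,i}(T)$ toward $T$. Decompose this flow into directed paths between leaves. The net flow into $U$ is positive, so some path starts outside $U$ and ends in $U$.

Move a small mass of $Q_{0,i}$ along that path. Every interval mass that changes moves toward its value under $p_0$, so Eq. (7) remains satisfied. The derivative of Eq. (11) with respect to the mass at $a$ is $(1-\eta)(L_i(a)/(1+L_i(a)))^2$, which is strictly increasing in $L_i(a)$. The move therefore increases the objective, a contradiction. The second inequality follows in the same way from the decreasing derivative $(1-\eta)/(1+L_i(a))^2$.

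Now work on the event of Lemma 2.3. If only one hypothesis was observed, $f_{\rm lf}$ has no error under $R$, and part (a) proves the bound. Otherwise let $Q$ be the plausible law with marginals $Q_{h,i}$. Smoothing all marginals gives laws $\tilde Q$ and $\tilde R$, within $N\eta\le\epsilon_l$ of $Q$ and $R$ in total variation.

Equation (12) survives smoothing, and stochastic order is preserved under products of independent positive variables. Hence

$$\tilde R[f_{\rm lf}\ne h]\le\tilde Q[f_{\rm lf}\ne h].$$

For $f\in\mathscr F$ put $g=\mathbf 1\{f>1/2\}$. Since $f_{\rm lf}$ is a Bayes rule for $\tilde Q$, part (b) of Lemma 2.3 gives

$$\tilde Q[f_{\rm lf}\ne h]\le\tilde Q[g\ne h]\le I_t(f)+\Delta+C\epsilon_l.$$

Part (a) gives $I(f_{\rm lf})\le\tilde R[f_{\rm lf}\ne h]+\Delta+C\epsilon_l$. Together these prove the error bound.

It remains to maximize Eq. (11) exactly. For a pair $p=(p_0,p_1)$, define

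$$\psi_p(\lambda)=\sum_a\min\{\lambda\tilde p_0(a),(1-\lambda)\tilde p_1(a)\},\qquad0\le\lambda\le1.$$

The objective equals $2\int_0^1\psi_p$. By Eq. (12), a maximizing pair attains $\Psi(\lambda)=\max_p\psi_p(\lambda)$ at all $\lambda$ simultaneously. So $\Psi$ is concave and piecewise linear, with at most $2^J$ breakpoints. The minimax theorem gives

$$\Psi(\lambda)=\min_{\varphi\in[0,1]^V}\Big(\lambda\max_{p_0}\langle\tilde p_0,\varphi\rangle+(1-\lambda)\max_{p_1}\langle\tilde p_1,1-\varphi\rangle\Big).$$

Dualizing the two maxima turns this into a linear program with a fixed rational feasible region and an objective affine in $\lambda$. The method of Eisner and Severance [16], which repeatedly solves at the intersection of two supporting lines, finds all breakpoints with $O(2^J)$ such programs.

One further linear program maximizes the sum of $\psi_p$ over the breakpoints. Its solution agrees with $\Psi$ there and at 0 and 1, hence everywhere by concavity. It therefore maximizes Eq. (11). Finally, $2^J\le4\kappa\sqrt N$. □

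### 2.4 *Unknown Constants and Feedforward Networks*

Both rules depend on $k$ and $t$ only through $\kappa$, and neither uses $\epsilon$ or $\delta$. Knowledge of $\kappa$ can also be dispensed with.

**Corollary 2.1** Theorems 2.1 and 2.2 hold, under their respective assumptions and with a larger $C$, for rules that are given only the sample.

*Proof.* Use the first $\lfloor l/2\rfloor$ examples to build rules $g_j$ for the parameter values $2^j$, $1\le j\le\lceil\log_2l\rceil$. Select the rule that minimizes its error on the remaining examples plus $\sqrt{j/l}$.

By Hoeffding's inequality, with probability at least $1-\delta/2$, every $I(g_j)$ is estimated within $\sqrt{(j+\ln(4/\delta))/l}$. The selected rule then has error at most

$$I(g_j)+2\sqrt{j/l}+2\sqrt{\ln(4/\delta)/l}$$

for every $j$. Take $j=\lceil\log_2\kappa\rceil$, which is a candidate because $l\ge\kappa$. Apply the relevant theorem with Lipschitz constant $2^jt\ge k$, accuracy $\epsilon/2$ and confidence $1-\delta/2$. □

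Consider a network $\sum_ja_j\sigma(b_j^Ty+t_j)$ with $\sigma(u)=1/(1+e^{-\rho u})$. Its Lipschitz constant is at most $(|\rho|/4)\sum_j|a_j|\,\|b_j\|$, and clipping its output to $[0,1]$ does not change $I_t$. The guarantees above therefore hold against all rounded-off networks for which this quantity is at most $k$, whatever their number of hidden units.

## 3 Examples

We give two families of detector systems with hidden signs, in the manner of Assouad's method [15]. The signs are drawn independently and uniformly, and the learning method may be randomized. Two observations serve for both families.

First, suppose a hidden sign $\tau$ is observed through $n$ independent signs of mean $b\tau$. Let $p_\pm$ be the two possible laws of the observations, and let $\mu$ be the posterior mean of $\tau$. Then

$$E\mu^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H^2(p_+,p_-)\le2nb^2. \tag{13}$$

Second, suppose the Bayes error is $1/2-a$ for every choice of signs, and the learned rule $g$ satisfies $E[1/2-I(g)]\le a/8$. Markov's inequality applies to the nonnegative variable $a+1/2-I(g)$. It shows that for some fixed choice of signs,

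$$\Pr\big[I(g)>1/2-a/2\big]\ge1/4. \tag{14}$$

### 3.1 *Conditionally Independent Detectors*

**Theorem 3.1** Let $\kappa\ge2$, $\epsilon\le1/32$, $\delta\le1/5$ and $2\le m\le2^{\lfloor N/2\rfloor+1}$. Suppose a method satisfies $\Pr[I(g)-I^*>\epsilon]\le\delta$ for every system with at most $m$ states and $\Delta=0$. Then its sample size is at least $cl_0$, with $\nu=1$.

*Proof.* Let $m_0=\lfloor m/2\rfloor$, and let the state $(x,h)$ be uniform on $\{0,\dots,m_0-1\}\times\{0,1\}$. The first $\lfloor N/2\rfloor$ detectors report the binary digits of $x$. Let $N'$ be the largest odd number not exceeding $\lceil N/2\rceil$, so that $N'\ge N/4$. The next $N'$ detectors are *active*, and any remaining detector reports 0. Put

$$b=\frac{16\epsilon}{\sqrt{N'}},\qquad w=\Big\lfloor\frac{\epsilon\sqrt{N'}}2\Big\rfloor,\qquad s=2w+1,\qquad K=\Big\lfloor\frac{1+\kappa\sqrt s/2}{2}\Big\rfloor.$$

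Then $N'b^2\le1/4$, $K\ge\kappa\sqrt s/6$ and $2K-1\le\kappa\sqrt s/2$.

Write $\zeta=2h-1$. Independently of the others, active detector $i$ picks $j_i$ uniformly from $\{0,\dots,K-1\}$ and then a sign $u_i$ of mean $b\zeta\tau_{x,i,j_i}$. It reports

$$\frac{2j_i+(1+u_i)/2}{2K-1}.$$

The Bayes rule is given by the sign of $S(y)=\sum_i\tau_{x,i,j_i}u_i$, and $\zeta S$ is a sum of $N'$ independent signs of mean $b$. Write the Bayes error as $1/2-a$, and let $N'=2r+1$. At every bias $\beta\le b$, the probability of a correct majority has derivative

$$\frac{N'}2\binom{2r}{r}4^{-r}(1-\beta^2)^r\ge\frac{N'}2\cdot\frac1{\sqrt{2N'}}\cdot\frac78\ge\frac{\sqrt{N'}}4.$$

Hence $a\ge4\epsilon$.

A Lipschitz rule does almost as well. Let $A$ and $B$ be the sets of possible output vectors with $S\ge s$ and $S\le-s$. A point of $A$ and a point of $B$ with the same $x$ differ in at least $s$ coordinates, so their distance is at least $\sqrt s/(2K-1)\ge2/\kappa$. For different $x$, the distance is at least $1\ge2/\kappa$. Thus the $k$-Lipschitz function

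$$f(y)=\max\{\tfrac12-t,\ \tfrac12+t-k\,\mathrm{dist}(y,A)\} \tag{15}$$

equals $1/2+t$ on $A$ and $1/2-t$ on $B$.

By Fourier inversion, each value of a binomial variable with parameters $N'$ and $p$ has probability at most $\sqrt{\pi/(8N'p(1-p))}$. For $p=(1+b)/2$, this is at most $2/\sqrt{N'}$. Only $w$ positive values of $\zeta S$ lie below $s$, so

$$I^*\le P[\zeta S<s]\le\tfrac12-a+2w/\sqrt{N'}\le\tfrac12-a+\epsilon. \tag{16}$$

Given the sample, the hidden signs are independent. Each is observed $l/(m_0K)$ times on average, so Eq. (13) gives $E\mu_{x,i,j}^2\le2b^2l/(m_0K)$. Averaged over the posterior, a new example follows the same product model with $\mu$ in place of $\tau$. Given $x$, the laws of its outputs under the two hypotheses satisfy

$$\mathrm{TV}^2\le H^2\le\frac{2b^2}K\sum_{i,j}\mu_{x,i,j}^2.$$

No rule improves on error $1/2$ by more than half this total variation, averaged over $x$. Consequently

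$$E[\tfrac12-I(g)]\le b^2\sqrt{\frac{N'l}{m_0K}}.$$

If $l\le m_0KN'/(512\epsilon)^2$, the right side is at most $\epsilon/2\le a/8$. Equations (14) and (16) then give $I(g)-I^*>a/2-\epsilon\ge\epsilon$ with probability at least $1/4$, contrary to the assumption. Since $s\ge\max\{1,\epsilon\sqrt{N'}/2\}$, we conclude that

$$l\ge c\,m\kappa\big(N\epsilon^{-2}+N^{5/4}\epsilon^{-3/2}\big).$$

For the confidence term, let all outputs be constant and $P[h=1]=1/2\pm\epsilon$. The method must identify the sign. The relative entropy per example is at most $9\epsilon^2$, so the Bretagnolle–Huber inequality [15, Sec. 2.4] gives $2\delta\ge\frac12e^{-9l\epsilon^2}$. Hence $l\ge c\epsilon^{-2}\ln(1/\delta)$. Averaging the two lower bounds finishes the proof. □

### 3.2 *Dependent Detectors*

**Theorem 3.2** Let $N\ge2$, $\kappa\ge2$, $z=h$ and $0<\Delta\le1/2$. If $l\le2^N/(2048\Delta^2)$, then for every method there is a system with binary outputs and $\mathrm{TV}(P,\bar P)=\Delta$ such that

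$$\Pr[I(g)-I^*>\Delta/2]\ge1/4.$$

*Proof.* Let $y$ be uniform on $\{0,1\}^N$. Assign a hidden sign to each value of $(y^{(3)},\dots,y^{(N)})$, and let

$$E[2h-1\mid y]=2\Delta\,(-1)^{y^{(1)}+y^{(2)}}\,\tau_{y^{(3)},\dots,y^{(N)}}.$$

Every pair $(h,y^{(i)})$ is uniform. Thus $\bar P$ is uniform and $\mathrm{TV}(P,\bar P)=\Delta$.

The Bayes error is $1/2-\Delta$. Distinct vertices are at least $1\ge2/\kappa$ apart, so Eq. (15), with $A$ the set on which the Bayes rule outputs 1, shows that $I^*=1/2-\Delta$. Equation (13) with $b=2\Delta$ gives

$$E[\tfrac12-I(g)]\le\Delta\,E|\mu|\le\Delta\sqrt{32\Delta^2l/2^N}\le\Delta/8.$$

Apply Eq. (14) with $a=\Delta$. □

This system belongs to the model of Ref. 2, with $x=y$. Taking $\Delta=1/2$ shows that Eq. (1) is insufficient for $\epsilon=1/8$, $\delta=1/4$, fixed $\kappa\ge2$ and large $N$. Since $I^*$ is the Bayes error here, the conclusion does not depend on how decisions inside the margin are counted.

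## 4 Conclusions

For detectors that are independent given a recorded finite state, we have determined the number of examples needed to compete with the margin error of Lipschitz fusers. The result is tight up to an absolute constant in the range of Theorem 3.1. The term $m\kappa N^{5/4}/\epsilon^{3/2}$ exceeds $m\kappa N/\epsilon^2$ exactly when $\epsilon>N^{-1/2}$, so the problem has two regimes. A nearest-neighbor rule on the recombined sample is optimal in both, and so is a polynomial-time rule when the state is the hypothesis. For dependent detectors the error bound increases by $2\Delta$, and in general a loss of this order requires exponentially many examples to remove.

We have not optimized the constants. It remains open whether the optimal sample size can be attained in polynomial time for general $m$, and whether it changes when the state is not recorded.
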